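\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Cf}{\mathcal{C}_{\mathrm{fix}}}
\newcommand{\Df}{\mathcal{D}_{\mathrm{fix}}}
\newcommand{\tV}{\tilde V}

\begin{document}
\title{On the Exact Price of Decoding in Half-Duplex Causal Cognitive Radio Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate region of Chatterjee, Wong and Oyman for the half-duplex causal cognitive radio channel is obtained with decode-based codes: the signal of the cognitive source is determined by the two messages, and its listen-transmit schedule by the primary message. We find how much this whole class of codes can lose. For every finite-alphabet listening link whose noise is independent of that at the destinations, the worst-case total rate loss, over all finite-alphabet channels with that link, is exactly $\log_2(1+2^{\kappa})$ bits. Here $\kappa$ is the largest information supplied by a second, independent look through the link. If all schedules are fixed, the worst-case loss is exactly $\kappa$. For the real scalar Gaussian channel with constant gains, the worst case lies between $1$ and $1.272$ bits. Two scalar Gaussian examples with independent, receiver-known fading have unbounded losses. In one, decoding loses degrees of freedom although relaying is impossible. In the other, every fixed schedule loses generalized degrees of freedom.
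\end{abstract}

\section{Introduction}\label{sec:intro}

In the cognitive radio channel~\cite{Devroye06}, a secondary source uses knowledge of the primary transmission to relay it and to precode against it. In the half-duplex causal cognitive radio channel (HD-CCRC), this knowledge must be acquired over a noisy link, during slots in which the secondary source is silent.

Four protocols for the Gaussian HD-CCRC appear in~\cite{Devroye06}. In~\cite{CWO}, Chatterjee, Wong and Oyman give a discrete memoryless model and a rate region that combines rate splitting, Gel'fand-Pinsker binning and the random schedules of Kramer~\cite{Kramer04}. In~\cite{WuVu}, Wu and Vu give schemes that also attain the partial decode-forward rate. For Gaussian channels, constant-gap results appear in~\cite{WPVW,Cardone}. In particular, \cite{Cardone} finds the sum capacity of three families of complex scalar channels to within $4.507$ to $8.5048$ bits. In the schemes of~\cite{Devroye06,CWO,WuVu,Cardone}, the cognitive source decodes part of the primary message and discards the rest of what it has heard. We ask how much this costs when everything else in the code is chosen optimally.

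For the relay channel, where there is only one message, much is known. Compress-forward can beat decoding~\cite{CEG}, whereas partial decode-forward is optimal if the relay's observation is noiseless~\cite{ElGamalAref}. Distributed decode-forward~\cite{LKK} lets the source generate a substitute for each relay's observation, and comes within half a bit per node of the cut-set bound in Gaussian networks. These optimality proofs compare a scheme with the cut-set bound. With two interfering messages that bound can be arbitrarily loose, so another argument is needed.

In this work, we convert an arbitrary code for the HD-CCRC into a decode-based one and bound the rate lost in the conversion. For every discrete listening link with independent noise, we then construct channels on which the bound is approached. This gives the exact worst-case loss as a function of the link (Theorem~\ref{thm:main}), without a characterization of either rate region. The substitute observation is taken from~\cite{LKK}, and the emulation of a link across parallel copies of a code from network equivalence~\cite{KEM}. In contrast to the point-to-point links of~\cite{KEM}, our link shares its input with the channels to the destinations, and its receiver decides adaptively when to use it. Section~\ref{sec:gauss} treats scalar Gaussian channels, for which the loss is bounded with constant gains and can be unbounded with fading.

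\section{The Discrete Memoryless Channel Model}\label{sec:model}

We use the model of~\cite{CWO}. The sources $S_P$ and $S_C$ send independent uniform messages $W_P$ and $W_C$, of rates $R_P$ and $R_C$, to the destinations $D_P$ and $D_C$. The codeword $X_P^n$ is a function of $W_P$. In slot $i$, the state $S_i\in\{l,t\}$ (listen or transmit) and the input $X_{Ci}$ of $S_C$ are functions of $W_C$ and of its past observations $V^{i-1}$. The input is null if $S_i=l$, and $V_i$ is an erasure $e$ if $S_i=t$. A rate pair is achievable if the average error probabilities can be made to vanish. Logarithms are to base $2$, and $h_2$ is the binary entropy function.

A \emph{listening link} is a transition matrix $K(v|a)$ between finite sets $\mathcal A$ and $\mathcal V$. Let $\mathcal F(K)$ be the family of all finite-alphabet HD-CCRCs of the form
\begin{equation}\label{eq:model}
p(y_P,y_C,v|x_P,x_C,s)=
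\begin{cases}
p(y_P,y_C|x_P)\,K(v|\pi(x_P)) & \text{if } s=l,\\
p(y_P,y_C|x_P,x_C)\,\mathbf 1\{v=e\} & \text{if } s=t,
\end{cases}
\end{equation}
where $\pi$ is any map from the primary input alphabet to $\mathcal A$. Thus the noise at $S_C$ is independent of the noise at the destinations, as in the factorization of~\cite[Theorem 3.1]{CWO}. The channels to the destinations are arbitrary in both states. Define
\begin{equation}\label{eq:kappa}
\kappa(K)=\max_{p(a)} I(A;V|\tV),\qquad (A,V,\tV)\sim p(a)K(v|a)K(\tilde v|a).
\end{equation}

A code has a \emph{fixed schedule} if $S^n$ is constant. A sequence of codes is \emph{decode-based} if there are functions $\sigma$ and $\xi$, depending on $n$, such that
\begin{equation}\label{eq:db}
\Pr\big[(S^n,X_C^n)=(\sigma(W_P),\xi(W_P,W_C))\big]\to1 .
\end{equation}
The codes of~\cite{Devroye06,CWO,WuVu} are decode-based. The definition places no limit on the number of message splits, on the binning structure, or on the use of multi-letter or algebraic codebooks.

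Let $\cC$, $\Cf$, $\cD$ and $\Df$ be the closures of the sets of rate pairs achieved, respectively, by all codes, by fixed-schedule codes, by decode-based codes, and by codes with both properties. The loss of a region $\mathcal R'$ relative to $\mathcal R$, summed over the two users, is
\[
\gap(\mathcal R,\mathcal R')=\sup_{R\in\mathcal R}\ \inf_{R'\in\mathcal R'}\ \big[(R_P-R_P')^++(R_C-R_C')^+\big].
\]
It is at least the difference between the largest sum rates of the two regions.

A decode-based source can be imitated by any terminal that knows $W_C$ and has an equally good link. To state this, let $\Phi(w_C,v^n)$ be the pair $(s^n,x_C^n)$ produced by the encoder of $S_C$ when it is given $v_i$ in each slot $i$ in which it listens.

\begin{lemma}\label{lem:imitate}
Consider a decode-based sequence of codes. Suppose that, given the messages, $\tV^n$ is distributed as the output of the listening link used in all $n$ slots with input $X_P^n$. Then, with probability tending to one,
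\[
\Phi(W_C,\tV^n)=(S^n,X_C^n)=(\sigma(W_P),\xi(W_P,W_C)).
\]
On this event, the computation of $\Phi$ reads only the symbols $\tV_i$ with $S_i=l$, in order.
\end{lemma}
\begin{IEEEproof}
Jointly with the messages, $\Phi(W_C,\tV^n)$ has the same law as $(S^n,X_C^n)$. Hence both satisfy~\eqref{eq:db}, and the union bound applies. The proof does not use finiteness of the alphabets.
\end{IEEEproof}

\section{The Exact Price of Decoding for the HD-CCRC}\label{sec:main}

We first describe the two halves of the argument. Given any code, call $U=(S^n,V^n)$ its \emph{transcript}. The new code runs many copies, or \emph{frames}, of the given one. The source $S_P$ selects the transcripts of all frames in advance, as a cloud center, and $S_C$ decodes them from its real observations. Then $S_C$ bins its message against the transcripts and transmits what the given code prescribes. Table~\ref{tab:rv} lists the roles of the variables.

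For the lower bound, $D_P$ is given a copy of the listening link, so that $S_C$ can decode nothing that $D_P$ does not already know. A rarely active side channel then adds a reward to each input letter. The rewards make the distribution that attains~\eqref{eq:kappa} nearly optimal for a single look.

\begin{table}[ht]
\caption{Random variables in the upper bound of Theorem~\ref{thm:main}}\label{tab:rv}
\centering
\begin{tabular}{c l l}\hline
Variable & In the given code & In one frame of the new code\\ \hline\hline
$U$ & Schedule and observations of $S_C$ & Letter of the cloud center, decoded by $S_C$\\ \hline
$W_P$ & Primary message & Letter of the satellite codeword\\ \hline
$W_C$ & Cognitive message & Letter of the Gel'fand-Pinsker codeword\\ \hline
$\tV^n$ & Independent second look, not used & Real observations of $S_C$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
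For every listening link $K$, with $\kappa=\kappa(K)$,
\begin{align}
\sup_{\mathcal F(K)}\gap(\cC,\cD)=\sup_{\mathcal F(K)}\gap(\cC,\Df)&=\log(1+2^{\kappa}),\label{eq:main1}\\
\sup_{\mathcal F(K)}\gap(\Cf,\Df)&=\kappa.\label{eq:main2}
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of the upper bounds]
Since $\Df\subseteq\cD$, it suffices to consider $\Df$. Take a code of length $n$ from a sequence achieving $(R_P,R_C)$. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(W_P|Y_P^n)+H(W_C|Y_C^n)\le n\epsilon_n,\qquad \epsilon_n\to0 .
\end{equation}
Put $A_i=\pi(X_{Pi})$. If $S_i=l$, let $\tV_i$ be a further output of $K$ with input $A_i$, generated with fresh randomness. Otherwise let $\tV_i=e$. For $u=(s^n,v^n)$ we have
\[
p(w_P,w_C,u)=p(w_P)\,p(w_C)\,\chi(w_C,u)\prod_{i:\,s_i=l}K(v_i|a_i(w_P)),
\]
where $\chi$ indicates that $u$ is consistent with the encoder of $S_C$ for the message $w_C$. We use two facts.
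\begin{itemize}
\item[(a)] $W_P-U-W_C$ is a Markov chain, by this factorization.
\item[(b)] $X_P^n$ is a function of $W_P$, and $X_C^n$ is a function of $(W_C,U)$. Given $(W_P,W_C,U)$, the triple $(\tV^n,Y_P^n,Y_C^n)$ has the law of the channel outputs for these inputs and the schedule $S^n$. This follows from the product form in~\eqref{eq:model}.
\end{itemize}

Fix a schedule $s\in\{l,t\}^n$ of positive probability, and let a subscript $s$ denote conditioning on $S^n=s$. We construct a code with $N$ frames of $n$ slots, each with schedule $s$, and let $N\to\infty$ with $n$ fixed. The channel is memoryless, so we may place the listening slots of all frames before all the transmit slots.

\textbf{Codebook generation:}
\begin{itemize}
\item Draw $2^{Nr_0}$ sequences $u^N(m_0)$, i.i.d.\ from $p_s(u)$.
\item For each $m_0$, draw $2^{Nr_1}$ sequences $w_P^N(m_0,m_1)$ from $\prod_{k=1}^N p_s(w_{Pk}|u_k(m_0))$.
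\item Draw $2^{N(r_C+r')}$ sequences $w_C^N(m_C,j)$, i.i.d.\ from $p_s(w_C)$, with $2^{Nr'}$ values of $j$ for each $m_C$.
\end{itemize}

\textbf{Encoding:} To send $(m_0,m_1)$, the source $S_P$ uses the word $x_P^n(w_{Pk}(m_0,m_1))$ in frame $k$. After the listening slots, $S_C$ decodes $m_0$ by joint typicality with its observations. It finds the first $j$ for which $w_C^N(m_C,j)$ is jointly typical with $u^N(m_0)$. In the transmit slots of frame $k$ it sends the corresponding symbols of $x_C^n(w_{Ck}(m_C,j),u_k(m_0))$. If either step fails, it sends a fixed word.

\textbf{Decoding:} $D_P$ looks for the unique $(m_0,m_1)$ whose two codewords are jointly typical with its output. $D_C$ looks for the unique $m_C$ whose bin contains a sequence jointly typical with its output.

We use the standard covering and packing lemmas~\cite[Ch.~3]{EGK}. They state that, among $2^{Nr}$ candidates drawn independently of a given typical sequence, with high probability some candidate is jointly typical with it if $r$ exceeds the relevant mutual information, and none is if $r$ is smaller. The packing lemma also holds conditionally on a cloud center.

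Decoding at $S_C$ succeeds if $r_0<I_s(U;\tV^n)$. We may therefore analyze the system in which $S_C$ is told $m_0$. The search for $j$ succeeds if $r'>I_s(W_C;U)$. Given $u^N(m_0)$, the transmitted satellite is independent of the selected $w_C^N$. By (a), (b) and the law of large numbers, the three codewords and the outputs are jointly typical for $p_s$ with high probability. Wrong satellites of the true cloud center are conditionally independent of the outputs given that center. Wrong clouds and wrong bins are independent of the outputs. Hence both destinations succeed if
\[
r_1<I_s(W_P;Y_P^n|U),\qquad r_0+r_1<I_s(U,W_P;Y_P^n),\qquad r_C+r'<I_s(W_C;Y_C^n).
\]
A message of rate zero needs no decoding and imposes no condition. The resulting codes are decode-based, so $\Df$ contains $(r_P(s),r_C(s))/n$, where
\begin{align*}
r_P(s)&=\min\big\{I_s(U;\tV^n)+I_s(W_P;Y_P^n|U),\ I_s(U,W_P;Y_P^n)\big\},\\
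r_C(s)&=\big[I_s(W_C;Y_C^n)-I_s(W_C;U)\big]^+ .
\end{align*}

\textbf{Rate loss:} Given $S^n=s$, the chain $U-W_P-\tV^n$ is Markov. Thus $I_s(U;\tV^n)=I_s(U;W_P)-I_s(U;W_P|\tV^n)$, and
\begin{align*}
r_P(s)&\ge H_s(W_P)-I_s(U;W_P|\tV^n)-H_s(W_P|Y_P^n),\\
r_C(s)&\ge H_s(W_C|U)-H_s(W_C|Y_C^n).
\end{align*}
Time-share these codes with the weights $\Pr[S^n=s]$. By~\eqref{eq:fano}, we obtain $R'\in\Df$ with
\[
(R_P-R_P')^++(R_C-R_C')^+\le(\Delta_P+\Delta_C)/n+\epsilon_n,
\]
where $\Delta_P=I(W_P;S^n)+I(W_P;V^n|\tV^n,S^n)$ and $\Delta_C=I(W_C;U)$. The same Markov chain gives
\begin{align}
\Delta_P&=H(S^n)-H(S^n|W_P)+H(V^n|\tV^n,S^n)-H(V^n|W_P,S^n)\nonumber\\
&=H(S^n)+H(V^n|\tV^n,S^n)-H(U|W_P).\label{eq:dP}
\end{align}
The messages are independent and $S_i$ is a function of $(W_C,V^{i-1})$, so
\begin{equation}\label{eq:dC}
\Delta_C\le I(W_C;U|W_P)=H(U|W_P)-\sum_{i=1}^nH(V_i|A_i,S_i).
\end{equation}
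When~\eqref{eq:dP} and~\eqref{eq:dC} are added, the multi-letter term $H(U|W_P)$ cancels. Since $S_i$ is chosen before the noise in slot $i$, the variables $V_i$ and $\tV_i$ are independent outputs of $K$ given $A_i$ and $S_i=l$. With $\alpha_i=\Pr[S_i=l]$, we get
\begin{align}
\Delta_P+\Delta_C&\le\sum_{i=1}^n\big[H(S_i)+H(V_i|\tV_i,S_i)-H(V_i|A_i,S_i)\big]\nonumber\\
&=\sum_{i=1}^n\big[h_2(\alpha_i)+\alpha_i I(A_i;V_i|\tV_i,S_i=l)\big]
\le\sum_{i=1}^n\big[h_2(\alpha_i)+\alpha_i\kappa\big].\label{eq:loss}
\end{align}
The maximum of $h_2(\alpha)+\alpha\kappa$ is $\log(1+2^\kappa)$, attained at $\alpha^*=2^\kappa/(1+2^\kappa)$. For a fixed schedule $\alpha_i\in\{0,1\}$, and each term is at most $\kappa$. Letting $n\to\infty$ proves both upper bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds]
Fix $\alpha,\delta\in(0,1)$. By continuity, there is a distribution $p(a)$ of full support with $I(A;V|\tV)\ge\kappa-\delta$. Let $\mu$ be the resulting law of $V$, and put $d(a)=D(K(\cdot|a)\|\mu)$. These numbers are finite, and $\mathbb E\,d(A)=I(A;\tV)$. Choose a positive integer $c\ge\max_a d(a)$ and set $k(a)=\lfloor(c-d(a))/\delta\rfloor$, so that
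\begin{equation}\label{eq:level}
c-\delta\le d(a)+\delta k(a)\le c\qquad\text{for all }a.
\end{equation}
Choose also an integer $m\ge\alpha/(1-\alpha)$.

\textbf{Channel construction:} The primary input is $X_P=(A,B)$, where $B$ is a string of $\max_a k(a)$ bits, and $\pi(X_P)=A$. The cognitive input is $X_C=(F,G)\in\{0,1\}^c\times\mathcal V^m$.
\begin{itemize}
\item In a listening slot, $Y_C=*$ and $Y_P=(\tV,Z)$. Here $\tV$ is an output of $K$ with input $A$. The symbol $Z$ equals $(A,B_1,\dots,B_{k(A)})$ with probability $\delta$, and $*$ otherwise. Given $X_P$, the outputs $V,\tV,Z$ are independent.
\item In a transmit slot, $Y_C=F$ and $Y_P=G$.
\end{itemize}
The output alphabets of the two states are taken to be disjoint, so both destinations see the schedule. This channel belongs to $\mathcal F(K)$.

\textbf{Decode-based codes:} We claim that every pair in $\cD$ satisfies
\begin{equation}\label{eq:conv}
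R_P+R_C\le c+\delta\log|\mathcal A| .
\end{equation}
Generate $(\tV_i,Z_i)$ in every slot, whether or not it is delivered. Let $\nu(W_P)$ be the number of listening slots in $\sigma(W_P)$. Let $\Lambda$ be the ordered list of the pairs $(\tV_i,Z_i)$ in those slots, without their time indices. By Lemma~\ref{lem:imitate}, with probability tending to one, $(W_C,\Lambda)$ determines $(S^n,X_C^n)$, hence $Y_P^n$, and hence $W_P$. Since $W_C$ is independent of $(W_P,\Lambda)$, Fano's inequality gives $nR_P\le I(W_P;\Lambda)+o(n)$.

Let $\mu_Z$ give mass $1-\delta$ to $*$ and mass $\delta2^{-k(a)}/|\mathcal A|$ to each $(a,b_1,\dots,b_{k(a)})$. For any input $(a,b)$, the divergence of the law of $(\tV,Z)$ from $\mu\times\mu_Z$ is
\[
d(a)+\delta k(a)+\delta\log|\mathcal A|\le c+\delta\log|\mathcal A| .
\]
Let $\mu_\Lambda$ be the law of a list with uniform length in $\{0,\dots,n\}$ and i.i.d.\ entries from $\mu\times\mu_Z$. Given $W_P$, the list $\Lambda$ has a fixed length and independent entries. Therefore
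\begin{equation}\label{eq:list}
I(W_P;\Lambda)\le\mathbb E\,D(P_{\Lambda|W_P}\|\mu_\Lambda)\le\log(n+1)+(c+\delta\log|\mathcal A|)\,\mathbb E\,\nu(W_P).
\end{equation}
Outside an event of vanishing probability, $Y_C^n$ lies in a set of size $2^{c(n-\nu(W_P))}$ determined by $W_P$. Hence
\[
nR_C\le H(Y_C^n|W_P)+o(n)\le c\,(n-\mathbb E\,\nu(W_P))+o(n).
\]
Adding the two bounds proves~\eqref{eq:conv}.

\textbf{A better code:} Use many blocks of length $n$. In each block, the cognitive message selects a set of $\lfloor\alpha n\rfloor$ listening slots and the symbols $F$ in the other slots. Since $D_C$ sees both, $R_C$ approaches $h_2(\alpha)+(1-\alpha)c$.

The symbols $G$ carry the observations of the preceding block without compression, which is possible because $m(1-\alpha)\ge\alpha$. Thus $D_P$ obtains $(V,\tV,Z)$ in $\lfloor\alpha n\rfloor$ known positions per block, chosen independently of the primary codeword. Draw the primary codebook i.i.d., with $A\sim p$ and $B$ uniform and independent of $A$. Then $R_P$ can approach $\alpha I(X_P;V,\tV,Z)$. By~\eqref{eq:level},
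\begin{align*}
I(X_P;V,\tV,Z)&\ge I(A;\tV)+I(A;V|\tV)+I(B;Z|A)\\
&\ge\mathbb E[d(A)+\delta k(A)]+\kappa-\delta\ \ge\ c+\kappa-2\delta .
\end{align*}
The sum capacity is therefore at least $c+h_2(\alpha)+\alpha\kappa-2\delta$. Compare this with~\eqref{eq:conv}, take $\alpha=\alpha^*$ and let $\delta\to0$. This proves the lower bound in~\eqref{eq:main1}.

If the listening slots are fixed, the same code has sum rate approaching at least $c+\alpha\kappa-2\delta$. The bound~\eqref{eq:conv} does not depend on $m$, so letting $\alpha\to1$ and $\delta\to0$ proves the lower bound in~\eqref{eq:main2}.
\end{IEEEproof}

\begin{remark}
The lower bound applies to the region of~\cite[Theorem 3.1]{CWO} and to every decode-based refinement of it. The better code uses two familiar devices, forwarding of observations~\cite{CEG} and timing~\cite{Kramer04}. The upper bound shows that no other device gains more in the worst case. That bound concerns the whole class $\cD$: we do not claim that the single-letter region of~\cite{CWO} is within $\log(1+2^\kappa)$ bits of capacity.
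\end{remark}

\begin{remark}
A noiseless link has $\kappa=0$. The worst-case loss is then exactly one bit, and $\Cf=\Df$. A $q$-ary erasure link with erasure probability $p$ has $\kappa=p(1-p)\log q$. If $V=A+N$ in a finite abelian group and $\tilde N$ is an independent copy of the noise $N$, then
\[
I(A;V|\tV)=H(V-\tV|\tV)-H(N)\le H(N-\tilde N)-H(N),
\]
with equality for uniform $A$. So $\kappa$ is the entropic Ruzsa distance~\cite{Tao} from the noise to itself.
\end{remark}

\begin{remark}
Letting $\sigma$ in~\eqref{eq:db} depend on both messages lowers the worst-case loss by at most one bit. Indeed, \eqref{eq:list} applied conditionally on $W_C$ still gives $R_P\le c+\delta\log|\mathcal A|$, whereas $R_P$ can approach $\alpha(c+\kappa-2\delta)$. The worst-case loss of this larger class thus lies between $\kappa$ and $\log(1+2^\kappa)\le\kappa+1$.
\end{remark}

\section{The Price of Decoding for Gaussian Channels}\label{sec:gauss}

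In this section, signals are real and all noises are independent $\mathcal N(0,1)$ variables. The null input is $X_C=0$. Power constraints apply to the expected power averaged over the block. Write $C(x)=\frac12\log(1+x)$. We begin with the constant-gain channel considered in~\cite{Devroye06,CWO}:
\begin{equation}\label{eq:static}
V=\sqrt g\,X_P+Z_V,\qquad Y_P=X_P+\sqrt{h_{CP}}\,X_C+Z_P,\qquad Y_C=\sqrt{h_{PC}}\,X_P+X_C+Z_C,
\end{equation}
with powers $P_P$ and $P_C$. As before, $V$ is observed only in listening slots.

\begin{theorem}\label{thm:static}
For all gains and powers in~\eqref{eq:static}, $\gap(\cC,\Df)\le\log(1+\sqrt2)<1.272$ and $\gap(\Cf,\Df)\le\frac12$. The supremum of $\gap(\cC,\cD)$ over gains and powers is at least $1$.
\end{theorem}

\begin{IEEEproof}
\textbf{Upper bounds:} We first modify a given code so that $S_C$ uses its observations only through a finite scalar quantizer. Clip $X_C$ at a high level, which leaves the schedule unchanged and alters the input with arbitrarily small probability. For each $i$, $w_C$ and past schedule, the encoder is then a bounded measurable function of finitely many real observations. Approximate each of these finitely many functions in probability by functions, with the same bound, of increasingly finely quantized observations. The modified $(S^n,X_C^n)$ converges in probability to the clipped one. Hence the power converges. Because of the Gaussian noise at the destinations, the joint law of messages and outputs converges in total variation. So the error probability and the power increase arbitrarily little.

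Now repeat the upper-bound proof of Theorem~\ref{thm:main}, with the quantized observations $[V_i]$ in the transcript and with $\tV_i$ unquantized. All codeword alphabets are finite, and the decoders may quantize their outputs arbitrarily finely. Typical codewords have asymptotically the powers of the given code, and any small excess is removed by appending silent slots. The equality of the laws of $V_i$ and $\tV_i$ was used only in the last inequality of~\eqref{eq:loss}. In its place we use, for any input law,
\[
I(X_P;[V]\,|\,\tV)\le h(V|\tV)-h(Z_V)\le h(V-\tV)-h(Z_V)=\tfrac12 .
\]

\textbf{Lower bound:} Set $h_{PC}=0$ and
\[
\varphi(\alpha)=\tfrac\alpha2\log(1+g)+(1-\alpha)\,C\big(P_C/(1-\alpha)\big).
\]
The second term is concave and decreasing in $\alpha$. For each $P_C$ we can therefore choose $g$ so that $\varphi$ is maximal at $\alpha=\frac12$.

Consider a decode-based code with average listening probability $\alpha$. Since $H(S^n|W_P)=o(n)$,
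\[
nR_C\le h(Y_C^n|S^n)-h(Z_C^n)+o(n)\le n(1-\alpha)\,C\big(P_C/(1-\alpha)\big)+o(n).
\]
Giving $(W_C,V^n)$ to $D_P$ and using $C((1+g)x)\le C(x)+\frac12\log(1+g)$ yields
\[
nR_P\le\sum_iI(X_{Pi};Y_{Pi},V_i|X_{Ci},S_i)+o(n)\le nC(P_P)+\tfrac{n\alpha}2\log(1+g)+o(n).
\]
So $R_P+R_C\le C(P_P)+\varphi(\frac12)$ on $\cD$, for every $h_{CP}$.

For a better code, let $Q=0$ with probability $\frac12$, and let $S_C$ listen exactly when $Q=0$. Otherwise let $Q$ be a nonzero, finitely valued approximation of $\mathcal N(0,2P_C)$ with slightly smaller power. Put $X_C=Q+\epsilon Q'\mathbf 1\{Q\ne0\}$, where $Q'$ is independent and uniform on $\{1,\dots,M\}$. Each block uses fresh i.i.d.\ codebooks. A Gaussian codebook carries the primary message, the $Q$-codebook carries the cognitive message, and the $Q'$-codebook carries the finely quantized observations of the preceding block.

Choose $M$ so that $\frac12\log M$ exceeds the rate of these observations. Then choose $\epsilon$ small, and finally $h_{CP}$ large. As $h_{CP}\to\infty$, we have $I(Q;Y_P)\to H(Q)$ and $I(Q';Y_P|Q)\to\frac12\log M$. So $D_P$ can decode and subtract $X_C$, while $D_C$ treats $Q'$ as noise. The rates approach
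\[
R_P=\tfrac12C((1+g)P_P)+\tfrac12C(P_P),\qquad R_C=\tfrac12C(2P_C)+\iota(P_C),
\]
where $\iota(P_C)$ is the mutual information between a fair bit and a sample from $\mathcal N(0,1)$ or $\mathcal N(0,1+2P_C)$, chosen according to that bit. As $P_P\to\infty$, the excess of the sum over $C(P_P)+\varphi(\frac12)$ tends to $\iota(P_C)$, which tends to $1$ as $P_C\to\infty$.
\end{IEEEproof}

Under fading, a second look can be worth a constant fraction of the link capacity. In the next two examples the fading coefficients are independent over time and across receivers. Each coefficient is part of its own receiver's observation and is revealed to nobody else.

The lower bounds above relied on a strong link from $S_C$ to $D_P$. The first example has no such link. Let $E_V,E_P,E_C$ be uniform on $\{0,1\}$, let both powers be $P>1$, and let
\begin{equation}\label{eq:Z}
V=E_VX_P+Z_V,\qquad Y_P=E_PX_P+Z_P,\qquad Y_C=E_C(X_P+X_C)+Z_C .
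\end{equation}
The code below uses the partial knowledge of the interference at both $S_C$ and $D_C$, an idea studied for constant gains in~\cite{PengRajan}.

\begin{theorem}\label{thm:Z}
For the channel~\eqref{eq:Z}, the largest sum rate in $\cD$ is $\frac12C(P)+O(1)$, whereas the largest sum rate in $\Cf$ is at least $\frac9{16}C(P)-O(1)$.
\end{theorem}

\begin{IEEEproof}
The primary pair alone achieves $\frac12C(P)$. For the converse, put $B_i=E_{Ci}X_{Pi}+Z_{Ci}$. The channel from $X_P$ to $(E_C,B)$ is a copy of the listening link and also of the direct link, and $Y_{Ci}=B_i$ in listening slots. After decoding $W_C$, the destination $D_C$ can therefore recover $X_C^n$ by Lemma~\ref{lem:imitate}. It then computes $B^n$ and applies the decoder of $D_P$. So $D_C$ decodes both messages, and
\[
n(R_P+R_C)\le h(Y_C^n|E_C^n)-h(Z_C^n)+o(n)\le\tfrac n2C(4P)+o(n).
\]

For the better code, use frames of two slots and independent $\mathcal N(0,P)$ code symbols $A$ and $M$. The source $S_P$ sends $A$ in both slots, which gives $R_P\ge\frac38C(P)$. The source $S_C$ listens in slot~1 and sends $M-E_{V1}V_1$ in slot~2. Its average power is $(3P+1)/4<P$.

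Suppose that $E_{C2}=1$. If $E_{V1}=1$, then $Y_{C2}$ is $M$ plus noise of variance $2$. If $E_{V1}=0$ and $E_{C1}=1$, the same is true of $Y_{C2}-Y_{C1}$. These events have total probability $\frac38$. Since $E_{V1}$ has entropy one,
\[
I(M;Y_C^2,E_C^2)\ge I(M;Y_C^2,E_C^2,E_{V1})-1\ge\tfrac38C(P/2)-1 .
\]
Random coding over frames gives $R_C\ge\frac3{16}C(P/2)-\frac12$, and $\frac38+\frac3{16}=\frac9{16}$.
\end{IEEEproof}

In the second example, giving up decoding is not enough: the schedule must also react to the fading. Let $\rho\ge2$, let $H_V$ and $H_P$ be uniform on $\{\rho,\rho^2\}$, let both powers be one, and let
\begin{equation}\label{eq:fade}
V=H_VX_P+Z_V,\qquad Y_P=H_P(X_P+X_C/\rho)+Z_P,\qquad Y_C=\rho(X_P+X_C)+Z_C .
\end{equation}
In the code below, $S_P$ repeats symbols blindly and $S_C$ decides which repetitions get through. This has the effect of the state feedback used in~\cite{MAT}, although $S_P$ receives nothing.

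\begin{theorem}\label{thm:fade}
For the channel~\eqref{eq:fade}, every pair in $\Cf$ satisfies $2R_P+3R_C\le3\log\rho+O(1)$. As $\rho\to\infty$, the region $\cC$ contains pairs with $(R_P,R_C)/\log\rho\to(\frac{19}{18},\frac13)$, for which $(2R_P+3R_C)/\log\rho\to\frac{28}9$.
\end{theorem}

\begin{IEEEproof}
\textbf{Fixed schedules:} Let $L$ and $T$ be the sets of listening and transmit slots, and put $\lambda=\log\rho$. We drop the superscript $n$, and we include the fading coefficients in the observations $V$ and $Y_P$. Let $B=\rho X_P+Z_C$, in all $n$ slots. The $O(n)$ terms below have absolute constants. They come from Fano's inequality, the Gaussian entropy bound, the power constraints and Jensen's inequality.

The schedule is fixed, so $(B,V)$ is independent of $W_C$. Also $Y_{C,L}=B_L$, and $X_C$ is a function of $(W_C,V)$. Hence
\begin{align*}
nR_C&\le I(W_C;Y_{C,T}|B_L,V)+O(n)=h(Y_{C,T}|B_L,V)-h(B_T|B_L,V)+O(n)\\
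&\le|T|\lambda-I(X_P;B_T|B_L,V)+O(n).
\end{align*}
Since $H_V\ge\rho$ and $\mathbb E\log H_V=\frac32\lambda$, we have $I(X_P;B_L,V)\le\frac32|L|\lambda+O(n)$. The chain rule now gives
\begin{equation}\label{eq:f1}
nR_C\le\big(|T|+\tfrac32|L|\big)\lambda-I(X_P;B,V)+O(n).
\end{equation}

For the primary rate, write $nR_P\le I(W_P,X_C;Y_P)-I(X_C;Y_P|W_P)+O(n)$. The first term is at most
\[
I(X_P;B,Y_{P,L})+I(W_P,X_C;Y_{P,T}|B,Y_{P,L}).
\]
Here $I(X_P;B,Y_{P,L})=I(X_P;B,V)$, because the two triples have the same law. In a transmit slot, subtracting $(H_{Pi}/\rho)B_i$ from the signal received at $D_P$ leaves $(H_{Pi}/\rho)(X_{Ci}-Z_{Ci})+Z_{Pi}$. As $\mathbb E\log(H_P/\rho)=\frac12\lambda$, the conditional term is at most $\frac12|T|\lambda+O(n)$.

To bound $I(X_C;Y_P|W_P)$ from below, put $\Gamma=\rho X_C+Z_P$ and $J=\{i:H_{Pi}=\rho^2\}$. Given $W_P$, the observation $Y_P$ determines $J$ and $\Gamma_J$. The set $J$ is independent of $(W_P,X_C,\Gamma)$ and has the same law as its complement. The entries of $\Gamma$ are independent given $(W_P,X_C)$. Therefore
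\begin{align*}
2I(X_C;Y_P|W_P)&\ge I(X_C;\Gamma_J|W_P,J)+I(X_C;\Gamma_{J^c}|W_P,J)\\
&\ge I(X_C;\Gamma|W_P)=I(X_C;Y_C|W_P)\ge nR_C-O(n).
\end{align*}
Combining these estimates,
\begin{equation}\label{eq:f2}
nR_P+\tfrac12nR_C\le I(X_P;B,V)+\tfrac12|T|\lambda+O(n).
\end{equation}
The sum of~\eqref{eq:f1} and~\eqref{eq:f2} is $n(R_P+\frac32R_C)\le\frac32n\lambda+O(n)$, as claimed.

\textbf{Modulation:} For large $\rho$, choose a prime $q$ between $\rho/(2\lambda)$ and $\rho/\lambda$, and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. The source $S_P$ sends a pair $(b,a)\in\mathbb F_q^2$ as $X_P=(b+a/(4q))/q$. The source $S_C$ sends $x\in\mathbb F_q$ as $X_C=x/q$. Both inputs lie in $[0,1)$. Since $q/\rho\to0$, scaling and rounding give the following, with symbol error probability tending to zero.
\begin{itemize}
\item $D_C$ obtains $b+x$ in every slot, where $x=0$ in listening slots.
\item $D_P$ obtains $b$ in every slot.
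\item In a listening slot, each of $S_C$ and $D_P$ obtains $a$ whenever its own coefficient is $\rho^2$.
\end{itemize}

\textbf{Encoding:} Let $N$ be a large multiple of $8$, let $r=\lceil N^{2/3}\rceil$, and take $q\ge N$. We use Reed-Solomon codes of length $N$, in which a codeword of a $k$-dimensional code is determined by any $k$ of its symbols. The primary data for one frame consist of a word $f\in\mathbb F_q^N$ and three codewords $z$, $c$ and $u$, from codes of dimensions $5N/8-r$, $N/2-r$ and $N/4-r$. The cognitive data consist of $3N/4-2r$ symbols. A frame has three phases.
\begin{enumerate}
\item For $j\le N$, $S_P$ sends $(f_j,z_j)$ and $S_C$ listens. Let $\Omega$ be the set of $j$ for which its coefficient is $\rho^2$, so that it learns $z_j$.
\item For $j\le N$, $S_P$ sends $(c_j,z_j+u_j)$. The source $S_C$ listens if $j\in\Omega$. It sends data symbols in the first $N/2-r$ of the other slots, and zeros in any that remain.
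\item For $j\le N/4-r$, $S_P$ sends $(u_j,0)$, and $S_C$ sends a new data symbol minus $u_j$.
\end{enumerate}

\textbf{Decoding:} Suppose for now that the destinations know $\Omega$. Each count below is binomial, so it is within $r$ of its mean with probability tending to one as $N\to\infty$.

At $S_C$: In phase~2 it learns $u_j$ for about $N/4$ indices. So it knows all of $u$ before phase~3. It also has about $N/2$ transmit slots in phase~2, as required.

At $D_C$: It reads $c_j$ for the roughly $N/2$ indices in $\Omega$, recovers $c$, and subtracts it from the rest of phase~2. In phase~3 it receives the data symbols directly.

At $D_P$: The symbols $b$ give $f$, $c$ and $u$. It learns $z_j$ if its coefficient is $\rho^2$ in slot $j$ of phase~1, or if $j\in\Omega$ and its coefficient is $\rho^2$ in slot $j$ of phase~2. This has probability $\frac12+\frac12\cdot\frac14=\frac58$, so it recovers $z$.

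A frame of $9N/4-r$ slots thus delivers $19N/8-3r$ primary symbols and $3N/4-2r$ cognitive symbols. Its error probability $\epsilon$ vanishes when $\rho\to\infty$ and then $N\to\infty$.

Finally, regard a frame as one use of a memoryless interference channel, in which the destinations are not told $\Omega$. Since $H(\Omega)=N$, Fano's inequality shows that a user with $k$ uniform data symbols has mutual information at least $(1-\epsilon)k\log q-1-N$ with its destination. Independent random codes over frames achieve both mutual informations. Since $\log q/\log\rho\to1$, the normalized rates approach $(\frac{19}8,\frac34)/\frac94=(\frac{19}{18},\frac13)$.
\end{IEEEproof}

\begin{remark}
It is noted in~\cite[Remark 3.1]{CWO} that a random schedule adds at most one bit to the rates obtained there. For the capacity region, Theorem~\ref{thm:main} gives $\gap(\cC,\Cf)\le\log(1+2^\kappa)$ on $\mathcal F(K)$. Theorem~\ref{thm:fade} shows that no bound independent of the link holds, even for scalar Gaussian channels with independent fading. Dynamic schedules are known to improve the diversity-multiplexing tradeoff under slow fading~\cite{Kolte}, where past observations reveal the future channel. In~\eqref{eq:fade} they reveal nothing about it.
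\end{remark}

\end{document}
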